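# Quickest Change Detection with Cost-Constrained Experiments of Unknown Mutual Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In quickest change detection with cost-constrained experiment design, an observer performs one experiment at a time, and each costly experiment has a budget on its pre-change use. Existing analyses treat the outputs of different experiments as independent. This paper considers experiments whose outputs are individually i.i.d. with known densities on each side of the change, but whose joint law on each side is unknown. The two sides are independent, the log-likelihood ratios have exponential moments, and budgets are counted up to the alarm. Take two experiments with Kullback–Leibler divergences $I_X<I_Y$, a mean time to false alarm of at least $\gamma$, and a budget $\beta$ for $Y$. The minimax Lorden delay is shown to be
$$\frac{\log\gamma}{I_Y}+\frac{\log(1/\beta)}{I_X}+(C_*+o(1))\big(\log(1/\beta)\big)^{1/4}$$
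as $\beta\to0$, uniformly over $\gamma\ge\beta^{-\lambda}$ for any fixed $\lambda>I_Y/(I_Y-I_X)$. The second term shows that the evidence used to call for the costly experiment cannot be counted again toward the alarm. The constant $C_*>0$ is determined by an optimal coupling of a Brownian motion with a Gaussian time. For $m$ experiments with polynomially small budgets, the first-order minimax delay is the length of a shortest path through the experiments.

## I. Introduction

Quickest change detection (QCD) is concerned with raising an alarm soon after the law of a monitored process changes, while keeping false alarms rare. Lubenia and Banerjee [1] study a version in which several experiments can see the change, only one can be performed at a time, and the better ones are rationed before the change. Their 2E-CUSUM algorithm uses a cheap experiment $X$ and a costly experiment $Y$. Its delay is within a constant of $\log\gamma/I_Y$, and they extend this to $m$ experiments. If $Y$ may be used only a fraction $\beta$ of the time, their constant includes a truncation parameter that must be at least $(1-\beta)/\beta$ [1, Theorem 1].

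The formulation in [1] specifies densities for each experiment separately, and the analysis takes all observations to be independent. But the experiments watch the same process. In the intruder example of [1], a disturbance may reach the motion sensor now and the camera a moment later. Dependence between simultaneous outputs is invisible, since only one experiment is performed at a time. Dependence across time matters for two reasons. The same disturbance can be counted twice, and one experiment can switch on the other at an unfavorable moment.

In this paper, we determine how far the guarantee of [1] can be improved when only the law of each experiment's own output is known. For two experiments, the best possible constant is
$$\frac{\log(1/\beta)}{I_X}+(C_*+o(1))\big(\log(1/\beta)\big)^{1/4},\qquad \beta\to0,$$
under the assumptions of Section II. The two terms reflect the two effects above. Because of double counting before the change, $Y$ must supply all $\log\gamma$ units of evidence itself, after $X$ has supplied $\log(1/\beta)$ units. Unfavorable timing after the change produces the fourth root. The lower bound covers all policies, including randomized ones. It is a bound for unknown dependence and does not apply when independence is known.

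We formulate the problem in Section II. Section III treats two experiments: we give an algorithm, analyze it, and prove the matching lower bound. Section IV gives the first-order solution for $m$ experiments with polynomially small budgets.

### A. Prior Work

The single-experiment theory is developed in [2]–[6]. Our lower bound uses two tools from that theory, the Shiryaev–Roberts statistic and averaging over change times.

Observation budgets are studied in [7] for one experiment, in [8] for two, and in [1] for any number. Unknown post-change densities are treated in [9]. These works assume independent observations and hold the budgets fixed. The algorithm of [1] resets its statistic when it returns to the better experiment. We borrow this feature, and our lower bound shows that under unknown dependence nothing is gained, to the order considered, by dropping it.

Following a CUSUM warning with intensive confirmation goes back at least to Assaf, Pollak and Ritov [10]. The closest recent result is due to Cao [11], where free covariates trigger the purchase of labels and the alarm rests on the labels alone. For i.i.d. data with Gaussian covariates, the excess delay there is $O(\log(1/\beta)+\log\log\gamma)$. The leading coefficient of that excess is not determined, and the budget and delay guarantees do not cover dependence across time.

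In fixed-sample testing, it is known that evidence of unknown mutual dependence can be averaged but not multiplied [12]. Lemma 2 is a constructive form of that principle. Our constant is an instance of a functional of Gaussian processes introduced by Fernique [13]. We know of no earlier minimax result for budgeted experiments of unknown mutual dependence.

## II. Problem Formulation

Experiment $i\in\{1,\dots,m\}$ has an output *stream* $\{X^i_n\}$, with density $f_0^i$ before the change and $f_1^i$ after it. Let $\ell_i=\log(f_1^i/f_0^i)$, and let $I_i$ and $\sigma_i^2$ be its mean and variance under $f_1^i$.

**Assumption 1.** For each $i$, the laws $f_0^i$ and $f_1^i$ are distinct and mutually absolutely continuous, and $\int e^{s\ell_i}f_1^i<\infty$ for some $s>0$.

This assumption is in force throughout. It holds for the Gaussian examples of [1].

For $a\in\{0,1\}$, let $\mathcal C_a$ be the set of all joint laws of the $m$ streams under which each stream $i$ is i.i.d. with density $f_a^i$. We call these laws *couplings*, and write $Q^\perp\in\mathcal C_1$ for the one with independent streams. Under $\mathsf P_\nu^{P,Q}$, the streams follow $P\in\mathcal C_0$ up to time $\nu-1$ and then continue as an independent draw from $Q\in\mathcal C_1$.

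A policy $\Psi$ may use i.i.d. coins that are independent of the streams. Let $\mathcal F_n$ be generated by the coins, choices and observed values up to time $n$. The experiment performed at time $n+1$ is $\mathcal F_n$-measurable, and the alarm $\tau\ge1$ is a stopping time. Let $N_i(n)$ count the uses of experiment $i$ up to time $n$. The metrics are
$$\mathrm{ARLFA}(\Psi)=\inf_{P\in\mathcal C_0}\mathsf E_P[\tau],\qquad \mathrm{POR}_i(\Psi)=\sup_{P\in\mathcal C_0}\limsup_{n\to\infty}\frac{\mathsf E_P[N_i(\tau\wedge n)]}{\mathsf E_P[\tau\wedge n]},$$
$$\mathrm{WADD}(\Psi)=\sup_{P,Q}\ \sup_{\nu\ge1}\ \operatorname{ess\,sup}\ \mathsf E_\nu^{P,Q}[(\tau-\nu+1)^+\mid\mathcal F_{\nu-1}].$$
A policy is *feasible* if $\mathrm{ARLFA}(\Psi)\ge\gamma$ and $\mathrm{POR}_i(\Psi)\le\beta_i$ for $i=2,\dots,m$. Let $\mathrm{WADD}^*$ be the infimum of WADD over feasible policies.

**Remark 1.** In [1], the pre-change observation ratio (POR) is computed with sampling continued forever. That version does not constrain general policies, which could use the best experiment until the alarm and the cheapest one afterward. We therefore count up to the alarm. Our algorithms satisfy both versions.

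The *sum* of stream $i$ over a set of times means the sum of $\ell_i(X_n^i)$ over that set, whether or not the values are observed. In post-change calculations we number time from the change. We write $S_n^i$ for the sum over $\{1,\dots,n\}$ and $D=\tau-\nu+1$ for the delay.

Let $\rho=\max_i\int\sqrt{f_0^if_1^i}\in(0,1)$. If $S$ is the sum of one stream over $n$ fixed times, Markov's inequality gives, for all real $x$,
$$\mathsf P_{\rm pre}(S\ge x),\quad \mathsf P_{\rm post}(S\le-x)\ \le\ \min\{e^{-x},\,e^{-x/2}\rho^n\}.\tag{1}$$
Ville's inequality gives
$$\mathsf P_{\rm post}\big(\inf\nolimits_n S^i_n\le-x\big)\le e^{-x}.\tag{2}$$
These bounds involve one stream only, so they hold under every coupling. The letter $C$ denotes constants that depend only on the densities and on the parameter $\lambda$ below.

## III. QCD with Two Dependent Experiments

Let $X$ be unconstrained and let $Y$ have budget $\beta$, with $I_X<I_Y$. Fix $\lambda>\lambda_0:=I_Y/(I_Y-I_X)$. For $\gamma\ge\beta^{-\lambda}$, put
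$$A=\log\gamma,\qquad h=\log(1/\beta),\qquad c=(\log h)^2,\qquad H=\lceil h^2\rceil.$$
A quantity is *negligible* if it is $O(h^{-k})$ for every $k$, uniformly in everything but the densities and $\lambda$.

### A. The Relay Algorithm

**Algorithm 1 (Relay).** Start with a screening run.

1. *Screening:* Perform $X$. Starting from zero, update a statistic by $z\leftarrow\max\{z+\ell_X(X_n),0\}$. When $z\ge h+c$, start a confirmation run.
2. *Confirmation:* Perform $Y$. Starting from zero, update $z\leftarrow z+\ell_Y(Y_n)$. If $z\le-c$, abort and start a new screening run.
3. *Stopping rule:* Raise the alarm when $z\ge A$ in a confirmation run.

**Remark 2.** Unlike in 2E-CUSUM, screening is not truncated, and the lower boundary for $Y$ is $-c$ rather than zero. The margin $c$ protects against couplings that start confirmation just before a few misleading values of $Y$.

### B. The Relay Time under the Worst Coupling

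For post-change streams, define
$$T(h)=\inf\{n\ge1:S_n^X\ge h\},\qquad \theta_t(A)=\inf\{n>t:S_n^Y-S_t^Y\ge A\}.$$
The *relay time* is $\Theta(h,A)=\theta_{T(h)}(A)$. Write $\xi(t)=\theta_t(A)-t$.

Let $B$ be a two-sided standard Brownian motion and $G$ a standard normal variable. Taking the supremum over all their joint laws, define
$$\kappa=\sup\mathsf E[B(G)],\qquad C_*=\frac{\sqrt2\,\kappa\,\sigma_Y\,\sigma_X^{1/2}}{I_Y\,I_X^{3/4}}.\tag{3}$$
The inequality $B(G)\le\sup_u(B(u)-|u|)+|G|$ gives $\kappa\le3/4+\sqrt{2/\pi}<1.55$. Taking $|G|$ independent of $B$ and choosing the better sign gives $\kappa\ge\mathsf E\sqrt{|G|/\pi}>0.46$. Assumption 1 implies $\sigma_X,\sigma_Y>0$, so $0<C_*<\infty$.

**Theorem 1.** *The following hold as $h\to\infty$, uniformly over $A\ge h$.*

1. $\sup_{Q\in\mathcal C_1}\mathsf E_Q[\Theta(h,A)]=h/I_X+A/I_Y+(C_*+o(1))h^{1/4}$.
2. *For each $\varepsilon>0$ there is $a<\infty$ such that, for all large $h$, some $Q\in\mathcal C_1$ with $Q\le aQ^\perp$ satisfies*
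$$\mathsf E_Q[\Theta(h,A)]\ge h/I_X+A/I_Y+(C_*-\varepsilon)h^{1/4}.$$
3. *The variable $M=\sup_{t\ge0}|\xi(t)-\xi(0)|/(1+t)$ satisfies $\|M\|_4\le C$.*

*Proof.* We use standard facts about a random walk with positive mean and finite moments [14], [15]. Its passage times have finite moments, and the moments of its overshoot are bounded uniformly in the level. If $W$ is the centered walk and $\zeta,\zeta'$ are stopping times with finite second moments, then
$$\mathsf E|W_\zeta-W_{\zeta'}|^2\le C\,\mathsf E|\zeta-\zeta'|,\qquad \mathsf E|W_\zeta-W_{\zeta'}|^4\le C\,\mathsf E|\zeta-\zeta'|^2.\tag{4}$$
Put $t_0=\lfloor h/I_X\rfloor$, $w=(\sigma_X^2h/I_X^3)^{1/2}$ and $G_h=(T(h)-t_0)/w$. Then $\mathsf E[T(h)]=h/I_X+O(1)$ and $\|G_h\|_4\le C$. The central limit theorem for passage times gives $G_h\Rightarrow G$.

*Step 1: increments of $\xi$.* Extend $Y$ to a two-sided i.i.d. sequence. Then $\xi$ is stationary with mean $A/I_Y+O(1)$. Let $W_n=S_n^Y-nI_Y$, let $o_t$ be the overshoot at $\theta_t$, and let $\Delta_t=\xi(t)-\xi(0)$. For $t\ge1$,
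$$I_Y\Delta_t=o_t-o_0+W_t-(W_{\theta_t}-W_{\theta_0}),\qquad \theta_t-\theta_0=t+\Delta_t.$$
By (4), $\|\Delta_t\|_4\le C(\sqrt t+\|\Delta_t\|_4^{1/2})$. Hence
$$\|\Delta_t\|_4\le C\sqrt t.\tag{5}$$
Applying (4) to $\theta_t$ and $\theta_0+t$ now gives
$$I_Y\Delta_t=W_t-(W_{\theta_0+t}-W_{\theta_0})+e_t,\qquad \|e_t\|_2\le Ct^{1/4}.\tag{6}$$

*Step 2: Brownian limit.* Interpolate $\xi$ linearly and set
$$Z_h(u)=\frac{\xi(t_0+uw)-\xi(t_0)}{\sqrt w},\qquad u\in\mathbb R.$$
By (5), $\mathsf E|Z_h(u)-Z_h(u')|^4\le C|u-u'|^2$. Kolmogorov's criterion [16] gives tightness in $C(\mathbb R)$ and, after rescaling, $\|\sup_{|u|\le r}|Z_h(u)|\|_4\le C\sqrt r$. Summing over dyadic $r$ yields
$$\Big\|\sup_u\frac{|Z_h(u)|}{1+|u|}\Big\|_4\le C.\tag{7}$$
The same argument with $w=1$ and $t_0=0$ proves part 3.

For fixed $r$, we have $\mathsf P(\theta_0\le rw)\to0$, because $A\ge h$ and $w=O(\sqrt h)$. The walk after $\theta_0$ is independent of the walk up to $\theta_0$. So the two walks in (6) are asymptotically independent on the scale $w$. The central limit theorem and stationarity now identify the finite-dimensional limits, and
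$$Z_h\Rightarrow vB,\qquad v=\sqrt2\,\sigma_Y/I_Y,$$
along every sequence with $A\ge h\to\infty$.

*Step 3: upper bound.* Under every coupling,
$$\mathsf E_Q[\Theta]=h/I_X+A/I_Y+\sqrt w\,\mathsf E_Q[Z_h(G_h)]+O(1).\tag{8}$$
By (7) and Hölder's inequality, $\|Z_h(G_h)\|_2\le C$. For any sequence of couplings, the pairs $(Z_h,G_h)$ are tight, and each limit is a joint law of $vB$ and $G$. Evaluation is continuous on $C(\mathbb R)\times\mathbb R$. Uniform integrability therefore gives $\limsup\mathsf E_Q[Z_h(G_h)]\le v\kappa$. Note that $\sqrt w\,v\kappa=C_*h^{1/4}$.

*Step 4: couplings of bounded density.* Take a joint law $\pi$ of $(vB,G)$ that nearly attains $v\kappa$, and fix $\delta>0$. Choose finite partitions $\{\Gamma_k\}$ of $C(\mathbb R)$ and $\{\Gamma'_j\}$ of $\mathbb R$ into continuity sets of the limit laws, with each $\Gamma_j'$ of positive probability. In each partition, let all cells have diameter below $\delta$, except for one cell of probability below $\delta$.

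The cell probabilities of $Z_h$ and $G_h$ converge. So there are nonnegative matrices $\pi^h_{kj}\to\pi(\Gamma_k\times\Gamma_j')$ with row sums $\mathsf P(Z_h\in\Gamma_k)$ and column sums $\mathsf P(G_h\in\Gamma_j')$. To obtain them, scale the limit matrix by a factor tending to one and add the normalized product of the missing marginals.

Draw $(k,j)$ from $\pi^h$. Then independently draw $Y$ conditioned on $Z_h\in\Gamma_k$ and $X$ conditioned on $G_h\in\Gamma'_j$. This defines $Q\in\mathcal C_1$ with
$$dQ/dQ^\perp\le1/\min_j\mathsf P(G_h\in\Gamma'_j),$$
which is bounded for large $h$.

As $h\to\infty$, the law of $(Z_h,G_h)$ converges to the law obtained from $\pi$ by resampling both coordinates independently within their cells. That law tends weakly to $\pi$ as $\delta\to0$. Uniform integrability applies to both limits, since (7) also holds for $B$. With (8), this proves part 2, and part 1 follows. ∎

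### C. Analysis of the Relay Algorithm

Under an arbitrary coupling, the switching times are not stopping times of either stream, and renewal arguments are unavailable. We instead bound all possible runs at once.

**Lemma 1.** *Let $h=\log(1/\beta)$ be large and $(\log h)^2\le c\le h$. Suppose a policy uses experiment $j$ only in runs that end no later than when their sum reaches $-c$ or below. Suppose each run is preceded by an interval on which a fixed stream $i$ has sum at least $h+c$, and these intervals are disjoint. Then there is a random variable $\Xi$ with $\mathsf E_P[\Xi]\le Ch^3$ for all $P\in\mathcal C_0$, such that*
$$N_j(n)\le\beta n/2+\Xi\quad\text{for all }n.$$

*Proof.* Let $\varphi(\mathcal J)\ge0$ be a shift-invariant function of one pre-change stream on an interval $\mathcal J$, with $\sum_{l\ge1}\mathsf E[\varphi(\{1,\dots,l\})]\le\delta\le1$. Let $\Phi_n$ be the sum of $\prod_{\mathcal J}\varphi(\mathcal J)$ over all families of disjoint intervals in $\{1,\dots,n\}$, including the empty family. Disjoint intervals are independent, and each time starts at most one interval. Hence $\mathsf E[\Phi_n]\le(1+\delta)^n$.

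Put $\Xi_\varphi=\log\sum_{n\ge0}e^{-2\delta n}\Phi_n\ge0$. For every $n$ and every such family,
$$\sum_{\mathcal J}\log\varphi(\mathcal J)\le2\delta n+\Xi_\varphi,\tag{9}$$
and Jensen's inequality gives $\mathsf E[\Xi_\varphi]\le\log(2/\delta)$.

On stream $i$, take $\varphi_1=e\cdot\mathbf 1\{\text{sum}\ge h+c\}$. By (1), we may use $\delta=3H\beta e^{-c}$. Then (9) bounds the number of runs.

On stream $j$, for an interval of length $l$, take $\varphi_2=\rho^{-l/2}\mathbf 1\{l\ge H,\ \text{sum}>-c\}$. By (1), we may use $\delta=\beta^2$. A run cut off at time $n$ either has length at most $H$, or becomes an interval with $\varphi_2>0$ when its last point is removed. Therefore
$$N_j(n)\le H\big(6H\beta e^{-c}n+\Xi_{\varphi_1}\big)+C\big(\beta^2n+\Xi_{\varphi_2}\big).$$
The coefficient of $n$ is at most $\beta/2$ for large $h$. Each $\Xi_\varphi$ depends on one stream only and has mean $O(h)$. ∎

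**Theorem 2.** *For all sufficiently small $\beta$ and all $\gamma\ge\beta^{-\lambda}$, Algorithm 1 satisfies the following.*

1. $\mathrm{ARLFA}\ge\gamma$.
2. $\mathrm{POR}_Y\le\beta$.
3. *Uniformly in $\gamma$, in $Q\in\mathcal C_1$ and in the state of the algorithm at the change,*
$$\mathsf E_Q[D]\le\mathsf E_Q[\Theta(h+c+c^2,\,A+2c)]+o(1).$$

*Proof.* 1) At the alarm, an interval of stream $Y$ has sum at least $A$. So $\tau$ is no earlier than the CUSUM alarm computed from the entire stream $Y$. The mean of that alarm time is at least $e^A$ [3].

2) By Lemma 1 and part 1, $\mathrm{POR}_Y\le\beta/2+Ch^3/\gamma\le\beta$, since $\lambda>1$. Lemma 1 also applies if the algorithm is never stopped, which gives the version of POR in [1].

3) Put $T=T(h+c+c^2)$, and let $\theta_t$, $\xi$ and $M$ refer to the level $A+2c$. Let the last confirmation run begin just after time $U$, with $U=0$ if it is in progress at the change.

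*A tail bound for $U$.* Suppose a confirmation run begins just after time $n\ge H$, and let $k=\lceil n/H\rceil$. Then $\{1,\dots,n\}$ is divided into alternating runs that have ended, the first of which may have begun before the change. The number of families of at most $j\le n$ disjoint intervals in $\{1,\dots,n\}$ is at most $(en/j)^{2j}$.

If at least $k$ confirmation runs began after the change, then $Y$ has $k$ disjoint intervals with total sum at most $-kc$. By (1), this has probability at most $(eH)^{2k}e^{-kc}\le e^{-k}$.

Otherwise, each stream has at most $2k$ runs. The post-change part of each confirmation run has negative sum. That of each screening run, with its last point removed, has sum below $2h$. So one stream has at most $2k$ disjoint intervals of total length at least $n/3$ and total sum at most $4kh$. By (1), this has probability at most
$$2(eH)^{4k}e^{2kh}\rho^{n/3}\le e^{-k},$$
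because $n\ge kH/2$.

Every run ends, since both walks tend to infinity. Hence $U$ is finite almost surely, $\mathsf P(U=n)\le2e^{-n/H}$ for $n\ge H$, and $\|U\|_4\le CH^2$.

*A typical path.* Let $E$ be the event on which:

- $T\le H$ and $\max_{n\le c}S_n^X\le c^2$;
- $S_n^Y>0$ for all $n>c$;
- $S_n^Y-S_t^Y>-c$ whenever $0\le t\le H$ and $n\ge t$.

Each condition concerns one stream. By (1), (2) and Assumption 1, $Q(E^c)$ is negligible.

We claim that $U\le T$ on $E$. A screening run in progress at the change ends by time $T$. A confirmation run in progress is either the last run or aborts at some time $r\le c$. In the latter case $r<T$ and $S_T^X-S_r^X\ge h+c$, so the next screening run ends by time $T$. In both cases, the third condition prevents the ensuing confirmation run from aborting. This proves the claim.

By time $\theta_T$, the statistic of the last run would be at least $-c+(S_T^Y-S_U^Y)+A+2c\ge A$. Thus $D\le\theta_T$ on $E$.

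*The remaining paths.* We always have $D\le\theta_U$, so
$$D-\theta_T\le U+M(2+U+T).$$
By Theorem 1(3), the $L^2$ norm of the right side is bounded by a power of $h$, uniformly in $A$. By the Cauchy–Schwarz inequality, its contribution on $E^c$ is $o(1)$. ∎

### D. Lower Bound and Optimality

We now construct a pre-change coupling under which several streams together are hardly more convincing than the most convincing one. The construction is stated for $m$ experiments.

Divide time into blocks of length $b$. Let $\mu_0$ and $\mu_1$ be the pre- and post-change laws of one block with independent streams. Call a function $g\ge0$ of a block *admissible* if $\mathsf E_{\mu_0}[g\mid\text{stream }i]\le1$ for each $i$. Averages of admissible functions are admissible.

**Lemma 2.**

1. *If each $\Lambda^i>0$ is a function of stream $i$ with $\mu_0$-mean one, then $\prod_i\Lambda^i/\max_i\Lambda^i$ is admissible.*
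2. *For admissible $g$ and $\eta\in(0,1)$, there is $P^*\in\mathcal C_0$ with i.i.d. blocks whose $\mu_0$-density satisfies $p\ge1-\eta+\eta g$.*
3. *Take a feasible policy with finite WADD. Let $K=\lceil\tau/b\rceil$ and $\Pi=\mathsf E^*[K]$, where $\mathsf E^*$ is expectation under $P^*$. Then $\gamma/b\le\Pi<\infty$ and $\mathsf E^*[N_i(\tau)]\le b\beta_i\Pi$ for $i\ge2$. For $Q\in\mathcal C_1$, the formula*
$$\bar{\mathsf P}^Q(J=j,\ \cdot\ )=\Pi^{-1}\,\mathsf P^{P^*,Q}_{(j-1)b+1}(\ \cdot\ ,\ K\ge j)$$
*defines a probability measure. Under it, the post-change streams have law $Q$ and are independent of $J$, the coins and the pre-change data. The delay $D=\tau-(J-1)b$ satisfies $\bar{\mathsf E}^Q[D]\le\mathrm{WADD}$.*

*Proof.* 1) For each $i$, the function is at most $\prod_{l\ne i}\Lambda^l$, whose conditional mean given stream $i$ is one.

2) Let $g_i=\mathsf E_{\mu_0}[g\mid\text{stream }i]$ and $q=\mathsf E_{\mu_0}[g]$. Put
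$$\hat g=g+(1-q)^{1-m}\prod_i(1-g_i),$$
omitting the last term if $q=1$. The conditional mean of $\hat g$ given any one stream is one. Take $p=1-\eta+\eta\hat g$.

3) Fix $k$ with $kb>2\,\mathrm{WADD}$. Given survival to a block boundary, a change to $Q^\perp$ at that boundary causes an alarm within $k$ blocks with probability at least $1/2$. The law $\mu_1^{\otimes k}$ is absolutely continuous with respect to $(p\mu_0)^{\otimes k}$. So the corresponding probability under $P^*$ is bounded below, uniformly over boundaries. Hence $\mathsf E^*[\tau]<\infty$.

The bounds involving $\Pi$ follow from feasibility and $\tau\le bK$. The other claims follow from $\sum_jP^*(K\ge j)=\Pi$ and $\{K\ge j\}\in\mathcal F_{(j-1)b}$. ∎

Write $\bar{\mathsf P}$ and $\bar{\mathsf E}$ for the case $Q=Q^\perp$. The next theorem compares every feasible policy with the relay time on the same sample path. This is what allows us to change the post-change coupling afterward.

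**Theorem 3.** *For all sufficiently small $\beta$ and all $\gamma\ge\beta^{-\lambda}$, one can choose $b$ and $P^*$ in Lemma 2 so that every feasible two-experiment policy with finite WADD satisfies*
$$\bar{\mathsf E}\big[(\Theta(h-c,A)-D)^+\big]\le Cc.$$

*Proof.* Fix $\lambda_0<\lambda_1<\lambda_2<\lambda$ and put $b=\lceil h/I_X+\lambda_1h/I_Y\rceil$. Let $\delta=(I_Y-I_X)/2$ and $\eta=1-e^{-\delta}$. Within a block, let $\Lambda^X$ be the likelihood ratio of all $b$ values of $X$, and $\Lambda_s^Y$ that of $Y_{s+1},\dots,Y_b$. Apply Lemma 2 with
$$g=\frac1{b+1}\sum_{s=0}^b\min\{\Lambda^X,\Lambda_s^Y\}.$$

Let $\mathcal G_k=\mathcal F_{\tau\wedge kb}$. On $\{K\ge k\}$, let $L_k$ be the likelihood ratio of what the policy sees in block $k$, under $\mu_1$ against $p\mu_0$, given $\mathcal G_{k-1}$. Thus
$$L_k=\frac{\exp(\text{sum of the observed log-likelihood ratios in block }k)}{\bar p_k},\tag{10}$$
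where $\bar p_k$ is the conditional $\mu_0$-mean of $p$ given $\mathcal G_k$. Always $\bar p_k\ge e^{-\delta}$. If only $Y$ is observed in the block, then $\bar p_k=1$, since $p\mu_0$ and $\mu_0$ have the same $Y$-marginal.

*Step 1: evidence required at the alarm.* Let $\Lambda=\prod_{k=J}^KL_k$. We claim that
$$\bar{\mathsf E}[(A-\log\Lambda)^+]\le\log b+C.\tag{11}$$
Set $R_0=0$ and $R_k=(1+R_{k-1})L_k$. For $\mathcal G_k$-measurable $\psi\ge0$,
$$\bar{\mathsf E}[\psi;\,J\le k\le K]=\Pi^{-1}\mathsf E^*[R_k\psi;\,K\ge k].$$
It follows that $\bar{\mathsf E}[\Pi/R_K]=1$ and $\bar{\mathsf E}\sum_{k=J}^{K-1}1/R_k\le1$.

The first observation in a block has one of the densities $f_0^i$ under $P^*$. Conditioning on it and using Jensen's inequality gives $\mathsf E^*[\sqrt{L_k}\mid\mathcal G_{k-1}]\le\rho$. Hence
$$\mathsf E^*[\sqrt{R_k};\,K>k]\le\rho\,\mathsf E^*[1+\sqrt{R_{k-1}};\,K>k-1].$$
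Summing over $k$, first up to a finite limit, gives $\bar{\mathsf E}\sqrt{R_{J-1}}\le\rho/(1-\rho)$. Finally, the recursion gives
$$\log\Pi-\log\Lambda=\log\frac{\Pi}{R_K}+\log(1+R_{J-1})+\sum_{k=J}^{K-1}\log\Big(1+\frac1{R_k}\Big).$$
The positive part of each of the three terms has bounded mean. Since $A\le\log\Pi+\log b$, (11) follows.

*Step 2: the budget delays the first use of $Y$.* Let $t+1$ be the first time at which $Y$ is observed in block $J$, with $t=b$ if there is none. The variable $t$ is a function of the past, the coins and the $X$-values in the block.

Put $T=T(h-c)$. For $n<b$, the event $\{t=n<T\}$ involves the post-change streams only through $X_1,\dots,X_n$. On this event their likelihood ratio is at most $e^{h-c}$. Changing the law of these values to $f_0^X$ gives
$$\bar{\mathsf P}(t<T\wedge b)\le e^{h-c}\,\frac{\mathsf E^*[N_Y(\tau)]}{\Pi}\le be^{-c}.\tag{12}$$

*Step 3: the first block.* Let $V=\max\{\Lambda^X,\Lambda^Y_t\}$. Let $\psi\ge0$ depend only on the past, the coins, the $X$-values of the block and $Y_{t+1},\dots,Y_b$. Since $p\ge\frac{\eta}{b+1}\Lambda^X\Lambda_t^Y/V$, we have, conditionally on the past,
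$$\mathsf E_{\mu_1}[\psi/V]=\mathsf E_{\mu_0}[\psi\Lambda^X\Lambda_t^Y/V]\le\frac{b+1}{\eta}\,\mathsf E^*[\psi].$$
Any function of what the policy sees in the block has this form. Taking the block's likelihood ratio, and then the indicator of an alarm in the block, yields
$$\bar{\mathsf E}[(\log L_J-\log V)^+]\le\log\Big(1+\frac{b+1}{\eta}\Big),\qquad \bar{\mathsf E}[V^{-1};\,D\le b]\le\frac{b(b+1)}{\eta\gamma}.\tag{13}$$

Let $E$ be the event on which
$$T<b,\qquad t\ge T,\qquad S_b^X\le S_b^Y-S_T^Y\le\lambda_2h,\qquad \inf_{n\ge T}(S_n^Y-S_T^Y)>-c.$$
The variables $T/h$, $S_b^X/h$ and $(S_b^Y-S_T^Y)/h$ concentrate exponentially at $1/I_X$, $1+\lambda_1I_X/I_Y$ and $\lambda_1$. The second of these limits is below the third because $\lambda_1>\lambda_0$. Under $\bar{\mathsf P}$, the time $T$ is independent of $Y$. By (2) and (12), $\bar{\mathsf P}(E^c)$ is therefore negligible.

On $E$, we have $\log V\le S_b^Y-S_T^Y+c\le\lambda_2h+c$. Also, $\log V$ and $S_b^Y-S_T^Y$ have $L^2$ norms $O(h)$. Hence
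$$\bar{\mathsf E}\big[(\log V-S_b^Y+S_T^Y)^+\big]\le c+o(1).\tag{14}$$
Since $\gamma\ge e^{\lambda h}$, the second bound in (13) shows that $\bar{\mathsf P}(D\le b)$ is negligible as well.

*Step 4: the later blocks.* By (10) and the two properties of $\bar p_k$,
$$\sum_{k=J+1}^K\log L_k\le S^Y_{D\vee b}-S_b^Y+\sum_{\substack{b<n\le D\\X\text{ observed at }n}}\big(\ell_X(X_n)-\ell_Y(Y_n)+\delta\big).\tag{15}$$
Under $\bar{\mathsf P}$, the pairs $(X_n,Y_n)$ are i.i.d., and the choice at time $n$ does not depend on the current or future pairs. So the last sum is a partial sum of a random walk with mean step $-\delta$ and finite variance. It is at most the supremum of that walk, which has finite mean [14].

*Step 5: conversion to time.* Let $D'=\max\{D,b,T\}$. Condition on $J$, the past, all coins and the entire stream $X$. Then $D\vee b$ and $D'$ are stopping times of the i.i.d. stream $Y$. By (2), $\bar{\mathsf E}[(S^Y_{D\vee b}-S^Y_{D'})^+]\le1$.

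Adding this bound to (11) and (13)–(15) shows that the remaining distance
$$\Delta=\big(A-(S_{D'}^Y-S_T^Y)\big)^+$$
has mean at most $Cc$. After $D'$, the walk needs conditional mean time at most $C(1+\Delta)$ to cover it. So $\bar{\mathsf E}[(\Theta(h-c,A)-D')^+]\le Cc$.

Finally, $D'-D\le(b\vee T)\mathbf 1\{D\le b\text{ or }T>b\}$. This has mean $o(1)$ by Step 3 and the Cauchy–Schwarz inequality. ∎

**Corollary 1.** *Let $I_X<I_Y$ and fix $\lambda>I_Y/(I_Y-I_X)$. As $\beta\to0$, uniformly over $\gamma\ge\beta^{-\lambda}$,*
$$\mathrm{WADD}^*=\frac{\log\gamma}{I_Y}+\frac{\log(1/\beta)}{I_X}+(C_*+o(1))\big(\log(1/\beta)\big)^{1/4},$$
*with $C_*$ given by (3). Algorithm 1 attains this expansion.*

*Proof.* Theorems 1(1) and 2 give the upper bound, since $c^2=o(h^{1/4})$.

For the lower bound, take $Q\le aQ^\perp$ from Theorem 1(2), applied at level $h-c$. By Lemma 2(3), $\bar{\mathsf P}^Q\le a\bar{\mathsf P}$. Theorem 3 then gives, for every feasible policy with finite WADD,
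$$\mathrm{WADD}\ge\bar{\mathsf E}^Q[D]\ge\mathsf E_Q[\Theta(h-c,A)]-aCc.$$
Let $h\to\infty$ and then $\varepsilon\to0$. ∎

**Remark 3.** We comment on the scope of the corollary.

- *Order of limits:* The error is uniform in $\gamma$. One may let $\gamma\to\infty$ first, as in [1], and read the last two terms as the best additive constant.
- *Range of $\gamma$:* The value $\lambda_0$ cannot be lowered. If $\gamma=\beta^{-\lambda}$ with $\lambda<\lambda_0$, CUSUM on $X$ alone has delay $\log\gamma/I_X+O(1)$, which is smaller.
- *Source of each term:* Suppose the post-change streams are known to be independent. Theorems 2 and 3 then give $A/I_Y+h/I_X+O((\log h)^4)$. Pre-change dependence within blocks of length $O(h)$ thus forces the second term. The third term comes from a post-change coupling that is tailored to $(\beta,\gamma)$ and need not be stationary.
- *Pollak's criterion:* The lower bound uses only the mean delay conditional on $\tau\ge\nu$. The same expansion therefore holds for the criterion of [5].

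## IV. QCD with Multiple Dependent Experiments

Let experiment 1 be unconstrained, and let $\beta_j=\gamma^{-\alpha_j}$ with fixed $\alpha_j\in(0,1)$ for $j=2,\dots,m$. Represent the alarm by an extra vertex $*$, with $\alpha_*=1$. For $i\in\{1,\dots,m\}$ and $j\in\{2,\dots,m,*\}$, draw an edge from $i$ to $j$ of length $\alpha_j/I_i$.

Let $t_j$ be the distance from vertex 1 to vertex $j$, and let $1=i_1,\dots,i_r,*$ be a shortest path to the alarm. Put $A=\log\gamma$ and $c=(\log A)^2$.

**Algorithm 2 (Multiple-experiment relay).** Stage $l$ performs experiment $i_l$ and starts its statistic at zero. Its upper threshold is $a_l=\alpha_{i_{l+1}}A+c$ for $l<r$, and $a_r=A$.

1. *First stage:* Use the CUSUM update.
2. *Later stages:* Add the log-likelihood ratios, and return to the first stage if the sum reaches $-c$ or below.
3. *Switching and stopping:* On reaching $a_l$, go to stage $l+1$, or raise the alarm if $l=r$.

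**Theorem 4.** *With these budgets, Algorithm 2 is feasible for all large $\gamma$. Both its WADD and $\mathrm{WADD}^*$ equal $(t_*+o(1))\log\gamma$ as $\gamma\to\infty$.*

*Proof.* *Feasibility.* The false alarm bound follows as in Theorem 2, using stream $i_r$. A shortest path has distinct vertices, so Lemma 1 applies to each consecutive pair of experiments on it. It gives $\mathrm{POR}_j\le\beta_j/2+CA^3/\gamma\le\beta_j$, because $\alpha_j<1$.

*Upper bound.* Fix $\varepsilon\in(0,1/2)$ and divide post-change time into blocks of length $b=\lceil(1+2\varepsilon)t_*A\rceil$. Call a block *good* for stream $i$ if each subinterval of length $n$ has sum greater than $(1-\varepsilon)I_in-c$. For small $s>0$, the post-change mean of $\exp\{-s(\ell_i-(1-\varepsilon)I_i)\}$ is at most one. By Ville's inequality, a block is bad for a given stream with probability at most $q=be^{-sc}\to0$.

Consider a block that is good for all streams. The run in progress either aborts within $O(c)$ steps or reaches its threshold. No run started inside the block aborts there. Each stage $l$ takes at most $(a_l+2c)/((1-\varepsilon)I_{i_l})+1$ steps. So the alarm occurs within $t_*A/(1-\varepsilon)+O(c)\le b$ steps.

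If $D>kb$, some stream therefore has at least $k/m$ bad blocks among the first $k$. Blocks of one stream are independent. Under every coupling, this gives $Q(D>kb)\le m(2q^{1/m})^k$. Hence $\mathsf E_Q[D]\le b(1+o(1))$.

*Lower bound.* Let $s_j=\lfloor(1-\varepsilon)t_jA\rfloor$ for every vertex $j$, and now take $b=\max_js_j$. For $j\in\{2,\dots,m,*\}$, let $\Lambda_j^i$ be the likelihood ratio of stream $i$ over the positions $s_i<n\le s_j$ of a block. It equals one if there are no such positions. Put
$$V_j=\max_i\Lambda^i_j,\qquad g_j=\frac{\prod_i\Lambda_j^i}{V_j}.$$
Apply Lemma 2 to the average of the $g_j$, with $\eta=1/2$, and to any feasible policy with finite WADD.

Call a use of experiment $i$ *early* if it occurs at a position $n\le s_i$ of block $J$. For $2\le j\le m$, let $E_j$ be the event that the first early use is a use of $j$. Let $E_*$ be the event that $D\le s_*$ and there is no early use. These events cover $\{D\le s_*\}$.

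Each $E_j$ is determined by the past, the coins and the values that enter $\Lambda_j^1,\dots,\Lambda_j^m$. Since $p\ge g_j/(2m)$,
$$\bar{\mathsf E}[V_j^{-1};E_j]\le\frac{2m}{\Pi}\sum_kP^*(K\ge k,\ E_j\text{ occurs in block }k)\le2mb\,\gamma^{-\alpha_j}.$$
For the last step, the sum is at most $\mathsf E^*[N_j(\tau)]$ when $j\ne*$, and at most one when $j=*$.

The triangle inequality $t_j\le t_i+\alpha_j/I_i$ gives $I_i(s_j-s_i)^+\le(1-\varepsilon)\alpha_jA+I_i$. By the law of large numbers, $\bar{\mathsf P}(V_j>\gamma^{(1-\varepsilon/2)\alpha_j})\to0$. Hence
$$\bar{\mathsf P}(E_j)\le o(1)+2mb\,\gamma^{-\varepsilon\alpha_j/2}\to0,$$
uniformly over policies. Thus $\mathrm{WADD}\ge\bar{\mathsf E}[D]\ge(1-o(1))s_*$. Letting $\varepsilon\to0$ in both bounds completes the proof. ∎

**Remark 4.** The $m$E-CUSUM algorithm of [1] is built from a nested sequence of all the experiments. A shortest path can skip some of them. In the Gaussian example of [1], $(I_1,I_2,I_3)=(1/8,9/32,1/2)$. Take $\alpha_3=0.3$.

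- If $\alpha_2=0.1$, the shortest path uses all three experiments and $t_*=58/15$.
- If $\alpha_2=0.2$, it omits experiment 2 and $t_*=22/5$, although experiment 2 is better than experiment 1 and has a larger budget than experiment 3.

## V. Conclusion

We studied cost-constrained QCD when the law of each experiment is known and the dependence between experiments is not. For two experiments and $\gamma\ge\beta^{-\lambda}$ with $\lambda>\lambda_0$, we determined the minimax delay up to $o((\log(1/\beta))^{1/4})$, with a remainder that does not grow with $\gamma$. For $m$ experiments with polynomially small budgets, the first-order delay is a shortest-path length. In both cases, the optimum is attained by discarding the accumulated evidence at every switch.

Three questions remain open: the exact value of $\kappa$, the second-order term for longer paths, and the second-order term when the couplings are required to be stationary.
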